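# Sharp convergence rates for feedback preparation of entanglement in qubit systems with long or time-varying delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement-based feedback is known to prepare Bell and GHZ states with probability one under a constant delay. This paper quantifies the cost of the delay, for bounded Hamiltonian feedback and one continuously measured, possibly degenerate, observable. The delay $\tau(t)$ is deterministic and may be unbounded. Under the conditions on the control Hamiltonians used by Liu, Dong, Kuang, Petersen and Yonezawa, a pulsed bang-bang-like law converges almost surely whenever $t-\tau(t)$ increases to infinity, with a delay-independent bound on the sample exponent. For delays bounded away from zero, its mean infidelity decays exponentially in the number of feedback round trips. From the maximally mixed state, no bounded Hamiltonian feedback achieves a faster order of decay. Under an additional algebraic condition, the best factor per round trip for long delays is a nonlinear Perron eigenvalue $\Lambda$, and the optimal rate for a long constant delay is asymptotic to $\log(1/\Lambda)/\tau$. For a family of $N$-qubit GHZ systems, $2^{-N}\le\log(1/\Lambda)\le(2^N-2)^{-1}$.

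## 1 Introduction

Bell and GHZ states are basic resources in quantum communication and computation. Continuous measurement combined with feedback can prepare them from arbitrary initial states. A protocol that consumes such a state at a prescribed time needs more than convergence, because its error probability depends on the mean infidelity at that time.

Switching feedback for quantum filters goes back to Mirrahimi and van Handel [1]. For delayed loops, a delay-dependent stability criterion was obtained in [2], switching laws that tolerate a constant delay in [3,4], and a predictor for discrete-time systems in [5]. The closest work is that of Liu, Dong, Kuang, Petersen and Yonezawa [6]. Their Theorem 1 states that a bang-bang-like law prepares an $N$-qubit GHZ state with probability 1, under a degenerate measurement and a constant delay. It gives no rate. Exponential stabilisation of GHZ states was proved in [7], with several measurement channels and no delay. The best performance attainable under delay has been computed for linear quantum systems [8]. For the nonlinear filters considered here, the recent review [9] describes the difficulty of global delay analysis, and we know of no matching upper and lower bounds on the effect of the delay.

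This paper makes three contributions. Firstly, under the hypotheses of [6] and with the same control values $0$ and $1$, we treat time-varying and unbounded delays and obtain rates, both almost surely and in mean (Theorem 2). Secondly, we bound the mean infidelity from below for every bounded Hamiltonian feedback, provided that the initial state is not confined to the measurement eigenspace of the target (Theorem 5). For delays bounded away from zero, the two results give the optimal order of decay and a necessary and sufficient condition on the delay (Corollary 6). Thirdly, under an additional algebraic condition, we find the exact constant in the exponent for long delays (Theorem 7 and Corollary 10). This condition holds for the two-qubit system of [6] and for a family of $N$-qubit systems.

Several ingredients come from earlier work. The alternation of mixing and state reduction is that of [1,6]. Waiting for the effect of one command before issuing the next is the act-and-wait idea of delay control [10]. The square-root contraction in Lemma 1 is a diffusive version of the selection estimates in [11,12]. The constant $\Lambda$ is a Collatz–Wielandt number [13]. The main new arguments are the lower bounds, which also cover controllers that keep many commands in flight at once.

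Section 2 describes the model. Section 3 gives the bang-bang-like law and its stability analysis. Section 4 proves the lower bounds and identifies the optimal rate. Examples and conclusions follow in Sections 5 and 6, and four auxiliary results are proved in the Appendix.

## 2 System model and control task

We consider a system of dimension $n\ge2$, with $n=2^N$ for $N$ qubits, governed by

$$
d\rho_t=\mathcal L_{u_t}\rho_t\,dt+\omega\big(A\rho_t+\rho_tA-2{\rm Tr}(A\rho_t)\rho_t\big)dW_t,\qquad dy_t=dW_t+2\omega\,{\rm Tr}(A\rho_t)\,dt, \tag{1}
$$

where

$$
\mathcal L_uX=-i[\bar H+uH_2,X]-\tfrac{\Gamma}{2}[A,[A,X]],\qquad \bar H=H_0+H_1,\qquad \omega=\sqrt{\eta\Gamma}.
$$

Here $A$ is the Hermitian observable, $\Gamma>0$ is the measurement strength and $\eta\in(0,1]$ is the efficiency. As in [6], the control Hamiltonian $H_1$ is always on. The input $u_t$ lies in a compact interval $U$ containing $0$ and $1$.

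The target is $\rho_d=\psi_d\psi_d^\dagger$, where $A\psi_d=\lambda_d\psi_d$. The eigenvalue $\lambda_d$ may be degenerate, as it is for the GHZ targets of [6]. We write

$$
F(\rho)={\rm Tr}(\rho\rho_d),\qquad F_t=F(\rho_t),\qquad Q=I-\rho_d,\qquad z(\rho)=\sqrt{F(\rho)(1-F(\rho))}.
$$

Note that $\min(F,1-F)\le z\le 1/2$. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

A *delay* is a deterministic function $\tau(t)\ge0$ such that $a(t)=t-\tau(t)$ is nondecreasing and right-continuous. Monotonicity means that the controller keeps the data it has received. A law is *admissible* if $u_t$ is a Borel function of $t$ and of the record $y$ stopped at $\max(a(t),0)$. This class includes feedback of the delayed filter state, predictors and controllers with unlimited memory.

The state $\rho_s$ becomes available at time

$$
r(s)=\inf\{t\ge0:a(t)\ge s\}\in[s,\infty].
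$$

For a real number $L$, define

$$
s_0=0,\qquad s_{k+1}=r(s_k)+L,\qquad K_L(t)=\sup\{k:s_k\le t\}, \tag{2}
$$

with $r(\infty)=\infty$. Negative $L$ is used only when $\tau(\cdot)\ge2|L|$. We call $K_0(t)$ the number of *round trips* completed by time $t$. For a constant delay, $K_L(t)=\lfloor t/(\tau+L)\rfloor$.

The closed loop is constructed in the standard way [14]. Let $y$ be a Wiener process under a reference probability $P_0$, with filtration $(\mathcal F_t)$, and solve

$$
d\tilde\rho_t=\mathcal L_{u_t}\tilde\rho_t\,dt+\omega(A\tilde\rho_t+\tilde\rho_tA)\,dy_t,\qquad\tilde\rho_0=\rho_0. \tag{3}
$$

The physical probability $P$ has density ${\rm Tr}\,\tilde\rho_t$ on $\mathcal F_t$, and $\rho_t=\tilde\rho_t/{\rm Tr}\,\tilde\rho_t$ solves (1) under $P$. For a fixed law, $\tilde\rho_t$ is a positive linear function of $\rho_0$.

For a deterministic input, let $\Phi_{t,s}$ be the *propagator* of $\dot X=\mathcal L_{u_t}X$. It is completely positive, preserves the trace and fixes $I$. Its solutions satisfy

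$$
\tfrac{d}{dt}\|X_t\|_2^2=-\Gamma\,\|[A,X_t]\|_2^2. \tag{4}
$$

Let $S$ be a stopping time and $S'\ge S$ a bounded $\mathcal F_S$-measurable time. If the input on $[S,S')$ is $\mathcal F_S$-measurable, then taking conditional expectations in (1) gives

$$
E[\rho_{S'}\mid\mathcal F_S]=\Phi_{S',S}\,\rho_S. \tag{5}
$$

For an admissible law this applies whenever $S'\le r(S)$, because $t<r(S)$ implies $a(t)<S$.

The control task is to make $1-F_t$ small as quickly as possible. The benchmark is

$$
e(t)=\inf\{E[1-F_t]:\ u\text{ admissible},\ \rho_0=I/n\},
$$

where the law may be chosen knowing $t$ and the whole function $\tau$.

## 3 Bang-bang-like control with time-varying delay

### 3.1 Control design

Fix a pulse length $T$ and an integer observation time $\ell$. Put $L=T+\ell$ and take $s_k$ from (2). On the cycle $[s_k,s_{k+1})$ the law is as follows.

1. Use $u=0$ until $\rho_{s_k}$ becomes available, at time $r(s_k)$.
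2. For the next $T$ time units, use $u=1$ if $F_{s_k}<1/2$, and $u=0$ otherwise.
3. For the last $\ell$ time units, use $u=0$.

This law is admissible. It needs the time stamps of the incoming data, but no advance knowledge of the delay.

### 3.2 Conditions on the control Hamiltonians

We assume the following.

**(A1)** $\psi_d$ is an eigenvector of $\bar H$ and, up to a scalar, the only one in $\ker(A-\lambda_dI)$.

**(A2)** Only multiples of $I$ commute with both $A$ and $\bar H+H_2$.

These restate the hypotheses of [6, Theorem 1]. The first says that $\rho_d$ is the only equilibrium of $\dot\rho=-i[\bar H,\rho]$ supported in the $\lambda_d$-eigenspace. The second says that $I/n$ is the only equilibrium of $\dot\rho=-i[\bar H+H_2,\rho]$ that commutes with $A$. They have the following consequences, proved in Appendix A.1.

**Lemma 1.**

*(a) Under (A1) and $u=0$, $F_t$ is a martingale and $z(\rho_t)$ is a supermartingale. There is $\kappa\in(0,1)$ such that $Ez(\rho_1)\le\kappa z(\rho_0)$ for all $\rho_0$.*

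*(b) Under (A2), $e^{t\mathcal L_1}\rho\to I/n$ uniformly over states $\rho$.*

### 3.3 Stability analysis

**Theorem 2.** *Assume (A1) and (A2), and let $1-1/n<q<1$. There are $T$, $\ell$ and $C$ such that the law of Section 3.1 has the following properties, for every delay and every initial state.*

1. *$E[1-F_t]\le C\sqrt{1-F_0}\;q^{K_L(t)}$ for all $t\ge0$.*
2. *The expected total number of pulses is at most $C\sqrt{1-F_0}$.*
3. *If $t-\tau(t)\to\infty$, then with probability 1, $\rho_t\to\rho_d$ and*
$$\limsup_{t\to\infty}\tfrac1t\log(1-F_t)\le2\log\kappa<0.$$

*Proof.* Choose $q'\in(1-1/n,q)$. By Lemma 1(b), there is $T$ with $1-F(e^{T\mathcal L_1}\rho)\le q'$ for all states $\rho$. Choose $\ell$ so that $\varepsilon=\kappa^\ell$ satisfies $\varepsilon\le q'$ and $q'+\sqrt\varepsilon\le q$. For finite $s_k$, put

$$
D_k=\{F_{s_k}<1/2\},\qquad x_k=E[1-F_{s_k}],\qquad z_k=Ez(\rho_{s_k}).
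$$

Then $P(D_k)\le2x_k$.

**Step 1: one cycle.** Suppose $s_{k+1}<\infty$. The input on $[s_k,s_{k+1})$ is $\mathcal F_{s_k}$-measurable, so (5) applies. Given $\mathcal F_{s_k}$, the mean of $1-F_{s_{k+1}}$ is at most $q'\le q'(1-F_{s_k})+F_{s_k}$ on $D_k$, and it equals $1-F_{s_k}$ off $D_k$.

By Lemma 1(a), the conditional mean of $z(\rho_{s_{k+1}})$ is at most $\varepsilon/2$ on $D_k$, and at most $\varepsilon z(\rho_{s_k})$ off $D_k$. Using $\min(F,1-F)\le z$, we obtain

$$
x_{k+1}\le q'x_k+z_k,\qquad z_{k+1}\le\varepsilon(x_k+z_k). \tag{6}
$$

**Step 2: convergence in mean.** Since $\varepsilon\le q'$, (6) gives

$$
x_{k+1}+\frac{z_{k+1}}{\sqrt\varepsilon}\le(q'+\sqrt\varepsilon)\Big(x_k+\frac{z_k}{\sqrt\varepsilon}\Big). \tag{7}
$$

Hence $x_k\le(1+\varepsilon^{-1/2})\sqrt{1-F_0}\,q^k$. For $s_k\le t<s_{k+1}$,

$$
E[1-F_t]\le P(D_k)+E[1-F_{s_k};D_k^c]\le2x_k. \tag{8}
$$

This proves assertion 1. Summing $P(D_k)\le2x_k$ over $k$ proves assertion 2.

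**Step 3: convergence with probability 1.** If $a(t)\to\infty$, all $s_k$ are finite. Let $\rho^{(k)}$ solve (1) from $\rho_{s_k}$, with $u=0$ and the same $W$. For $\theta\in(\kappa,1)$, Lemma 1(a) and the supermartingale inequality give

$$
P\Big\{\sup_{t\ge s_k+j}z(\rho^{(k)}_t)>\theta^j\Big\}\le(\kappa/\theta)^j.
$$

By the Borel–Cantelli lemma, almost surely $\limsup t^{-1}\log z(\rho^{(k)}_t)\le\log\kappa$ for every $k$.

Almost surely only finitely many $D_k$ occur, so $\rho_t$ eventually coincides with one of the $\rho_t^{(k)}$. Thus $z(\rho_t)\to0$. Since $F_t$ is continuous and $F_{s_k}\ge1/2$ for large $k$, we have $F_t\to1$. The identity $1-F_t=z(\rho_t)^2/F_t$ now gives assertion 3. ∎

**Remark 3.** For any constant delay, Theorem 2 gives almost sure preparation under the hypotheses of [6], together with the mean rate $\log(1/q)/(\tau+L)$. The switching rule differs from the hysteresis rule of [6], and we make no rate claim for that rule.

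## 4 Optimal control with time delay

### 4.1 A lower bound for all bounded feedback

The sample exponent bound in Theorem 2 does not involve the delay, whereas the mean bound does. This dependence cannot be removed. The reason is that a bounded open-loop control cannot empty an eigenspace of $A$, however long it acts. The next proposition states this precisely and is proved in Appendix A.2.

**Proposition 4.** *Let $R$ be a spectral projection of $A$ and let $H_{\max}>0$. Put $\mu(\sigma)=\inf{\rm Tr}(R\,\Phi\sigma)$. The infimum is over the propagators, of any finite duration, obtained by replacing $\bar H+uH_2$ with a deterministic measurable Hamiltonian of norm at most $H_{\max}$. Then $\mu$ is continuous, and $\mu(\sigma)>0$ whenever ${\rm Tr}(R\sigma)>0$.*

The following theorem allows any number of control channels and does not use (A1) or (A2).

**Theorem 5.** *Let $H_{\max}>0$, and suppose that $\rho_0$ is not supported in $\ker(A-\lambda_dI)$. There are $c,p\in(0,1)$, depending only on $A,\lambda_d,\Gamma,\eta,H_{\max}$ and $\rho_0$, with the following property. For every delay, and every Hamiltonian feedback $H_t$ with $\|H_t\|\le H_{\max}$ that is a Borel function of $t$ and of the record stopped at $\max(a(t),0)$,*

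$$
E[1-F_t]\ge c\,p^{K_0(t)}\qquad(t\ge0).
$$

*Proof.* Let $R$ project onto the eigenvalues of $A$ above $\lambda_d$, or onto those below, chosen so that ${\rm Tr}(R\rho_0)>0$. Then $\xi_t={\rm Tr}(R\rho_t)\le1-F_t$. Put

$$
\xi_*=\min(\xi_0,1/2),\qquad 4\alpha=\min\{\mu(\sigma):{\rm Tr}(R\sigma)\ge\xi_*\}.
$$

By Proposition 4 and compactness, $0<4\alpha\le\xi_*$.

**Step 1: measurement can amplify a small error.** The drift of $\xi_t$ has modulus at most $2H_{\max}$. Its diffusion coefficient is

$$
2\omega\big[(1-\xi_t){\rm Tr}(RA\rho_t)-\xi_t{\rm Tr}((I-R)A\rho_t)\big].
$$

This has modulus at least $2\omega g\,\xi_t(1-\xi_t)$, where $g$ is the smallest gap between distinct eigenvalues of $A$. Hence there is $M>0$, independent of the feedback, such that $e^{M\xi_t}$ has nonnegative drift while $\xi_t\in[\alpha,\xi_*]$.

Fix $t$ and a stopping time $S'\le t$. Let $S''$ be the first time from $S'$ on at which $\xi\notin(\alpha,\xi_*)$, truncated at $t$. Optional stopping gives

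$$
P\{\xi_{S''}>\alpha\mid\mathcal F_{S'}\}\ge\beta:=e^{-M}(e^{2M\alpha}-e^{M\alpha})\quad\text{on }\{\xi_{S'}\ge2\alpha\}. \tag{9}
$$

If $\xi_{S'}\ge\xi_*$, this is trivial because $S''=S'$.

**Step 2: induction over round trips.** We may assume $K=K_0(t)<\infty$. Put $p=2\alpha\beta$, and take $s_k$ from (2) with $L=0$. We show, for $k=K,\dots,0$ and every stopping time $S\le t$, that

$$
E[\xi_t\mid\mathcal F_S]\ge\alpha p^{K-k}\quad\text{on }\{S\ge s_k,\ \xi_S\ge\xi_*\}. \tag{10}
$$

Work on this event and put $S'=\min(r(S),t)$. By (5) and the definition of $\alpha$, we have $E[\xi_{S'}\mid\mathcal F_S]\ge4\alpha$. This proves (10) where $r(S)>t$, which is always the case if $k=K$.

Where $r(S)\le t$, we have $S'\ge s_{k+1}$ and $P\{\xi_{S'}\ge2\alpha\mid\mathcal F_S\}\ge2\alpha$. By (9), $P\{\xi_{S''}>\alpha\mid\mathcal F_S\}\ge p$. If $\xi_{S''}>\alpha$, then either $S''=t$, or $\xi_{S''}\ge\xi_*$ and (10) applies at $S''$ with index $k+1$. In both cases $E[\xi_t\mid\mathcal F_{S''}]\ge\alpha p^{K-k-1}$. This proves (10).

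Taking $k=0$ and $S=0$ proves the theorem with $c=\alpha$. ∎

**Corollary 6.** *Assume (A1), (A2) and $\tau(\cdot)\ge\tau_0>0$. There are $c,C>0$ and $p,\bar p\in(0,1)$, depending on the delay only through $\tau_0$, such that*

$$
c\,p^{K_0(t)}\le e(t)\le C\,\bar p^{\,K_0(t)}.
$$

*The target can be prepared with probability 1 from every initial state if and only if $t-\tau(t)\to\infty$.*

*Proof.* We have $r(s)\ge s+\tau_0$. With $j=1+\lceil L/\tau_0\rceil$, the iterate $r^j$ therefore satisfies $r^j(s)\ge r(s)+L$. Since $r$ is monotone, $K_L\ge\lfloor K_0/j\rfloor$. Theorems 2 and 5 now give the bounds.

Sufficiency of $a(t)\to\infty$ is assertion 3 of Theorem 2. If $a$ is bounded, then $K_0$ is bounded, so $e(t)$ stays away from zero. By dominated convergence, almost sure preparation from $I/n$ is then impossible. ∎

### 4.2 The optimal factor per round trip

To identify the constant in the exponent, we need to know which information about the state survives a long delay. We use the following condition.

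**(B)** There are mutually orthogonal nonzero projections $P_0=\rho_d,P_1,\dots,P_m$ that sum to $I$ and commute with $A$ and $\bar H$. Their real span $\mathcal N$ and ranks $d_j$ satisfy:

- **(B1)** For each $u\in U$, every Hermitian $X$ with $[A,X]=[A,[\bar H+uH_2,X]]=0$ lies in $\mathcal N$.
- **(B2)** The only elements of $\mathcal N$ that commute with $H_2$ are multiples of $I$.
- **(B3)** The numbers $A_j={\rm Tr}(P_jA)/d_j$, $1\le j\le m$, are distinct.

Condition (B) implies (A1). Otherwise $\bar H$ has an eigenvector $\varphi\perp\psi_d$ in $\ker(A-\lambda_dI)$, and $X=\varphi\psi_d^\dagger+\psi_d\varphi^\dagger$ violates (B1) at $u=0$. It also implies (A2), since a Hermitian matrix commuting with $A$ and $\bar H+H_2$ lies in $\mathcal N$ and hence commutes with $H_2$.

For $v\in[0,\infty)^m$, put $V_v=\sum_{j=1}^mv_jP_j$ and

$$
(\mathsf Bv)_j=\inf_\Phi\frac{{\rm Tr}(V_v\,\Phi P_j)}{d_j},\qquad 1\le j\le m.
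$$

The infimum is over the propagators of deterministic $U$-valued inputs of any finite duration. Define

$$
\Lambda=\inf\{\lambda>0:\ \mathsf Bw\le\lambda w\ \text{ for some }w\in(0,\infty)^m\}. \tag{11}
$$

This number depends only on the open-loop average dynamics. In particular, it does not depend on $\eta$.

**Theorem 7.** *Assume (B). Then $0<\Lambda\le1-1/n$. For each $\delta\in(0,\Lambda)$ there are $L$ and $C$ such that, for every delay with $\tau(\cdot)\ge2L$ and all $t\ge0$,*

$$
\frac1{2n}(\Lambda-\delta)^{K_{-L}(t)+1}\le e(t)\le C(\Lambda+\delta)^{K_L(t)}. \tag{12}
$$

*The upper bound is achieved from every initial state by the law of Section 3.1, with the constant pulse replaced by one of $m$ fixed pulses.*

The proof uses two auxiliary results, proved in Appendices A.3 and A.4. Write

$$
\pi_j(\rho)={\rm Tr}(P_j\rho),\qquad \Pi\rho=\sum_{j=0}^m\pi_j(\rho)\frac{P_j}{d_j},\qquad h(\rho)=\sum_{j\ge1}\pi_j(\rho)-\max_{j\ge1}\pi_j(\rho).
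$$

**Lemma 8.** *Assume (B) and $u=0$. Then $\|e^{t\mathcal L_0}\rho-\Pi\rho\|_1\to0$ uniformly over states. There is $C_1$ such that $Eh(\rho_t)\le C_1(1-F_0)/t$ for all $t\ge1$ and all $\rho_0$.*

The second result says that every long input contains a stretch that erases all information except the weights $\pi_j$.

**Proposition 9.** *Assume (B). Let $v\ge0$ with $\max_jv_j=1$, and put $\theta=\frac12\min\big(1/n,\ \min_{v_j>0}v_j\big)$. For each $\varepsilon\in(0,\theta)$ there is $L$ with the following property. To every deterministic input on $[0,L]$ one can assign times $0\le b\le b'\le L$, measurably and from a finite set, such that:*

*(a) $\|\Phi_{b',b}\sigma-\Pi\Phi_{b',b}\sigma\|_1\le\varepsilon$ for every state $\sigma$;*

*(b) for every initial state, $M={\rm Tr}(V_v\Phi_{b',b}\rho_b)$ satisfies $E[M;\,M<\theta]\le\varepsilon$.*

*Proof of Theorem 7.* Both bounds in (12) weaken as $L$ grows, so we may prove them with different values of $L$.

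**Step 1: the upper bound, for any $\delta>0$.** By (11), there are $w>0$ with $\max_jw_j=1$, and inputs $u^{(1)},\dots,u^{(m)}$ with propagators $\Phi^{(j)}$, such that

$$
{\rm Tr}(V_w\Phi^{(j)}P_j)/d_j\le(\Lambda+\delta/2)w_j.
$$

Appending zeros does not change these traces, so the inputs may be given a common length $T$. Use the cycles of Section 3.1. On $D_k$, apply the pulse $u^{(J)}$, where $J\ge1$ maximises $\pi_j(\rho_{s_k})$ over $j\ge1$.

Let $\varepsilon$ bound $\kappa^\ell$, $C_1/\ell$ and $\sup_{t\ge\ell,\rho}\|e^{t\mathcal L_0}\rho-\Pi\rho\|_1$. It can be made arbitrarily small by increasing $\ell$. The wait before each pulse lasts at least $\ell$. Hence, on $D_k$,

$$
E[{\rm Tr}(V_w\rho_{s_{k+1}})\mid\mathcal F_{s_k}]\le{\rm Tr}(V_w\Phi^{(J)}\Pi\rho_{s_k})+\varepsilon\le(\Lambda+\delta/2)w_J\pi_J+F+h+\varepsilon,
$$

with the last expression evaluated at $\rho_{s_k}$. Off $D_k$, the left side is at most $1-F_{s_k}$.

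For $k\ge1$, the input vanishes on $[s_k-\ell,s_k)$, so Lemma 8 gives $Eh(\rho_{s_k})\le\varepsilon x_k$. Put $X_k=E\,{\rm Tr}(V_w\rho_{s_k})$ and $\varepsilon'=\varepsilon/\min_jw_j$, so that $\varepsilon x_k\le\varepsilon'X_k$. As in (6), for $k\ge1$,

$$
X_{k+1}\le(\Lambda+\delta/2+3\varepsilon')X_k+z_k,\qquad z_{k+1}\le\varepsilon'(X_k+z_k).
$$

Choose $\ell$ so that $3\varepsilon'+\sqrt{\varepsilon'}\le\delta/2$. The calculations (7) and (8) then give the upper bound.

**Step 2: properties of $\Lambda$.** Taking $w=\mathbf 1=(1,\dots,1)$ and using Lemma 1(b) gives $\Lambda\le1-1/n$. Comparing Step 1 with Theorem 5 at the constant delay $2L$ gives $\Lambda+\delta\ge p^{3/2}$. Since $p$ does not depend on $\delta$, we have $\Lambda>0$.

The map $\mathsf B$ is continuous and positively homogeneous. For $\epsilon>0$, apply Brouwer's theorem on the probability simplex to the normalisation of $v\mapsto\mathsf Bv+\epsilon\mathbf 1$. This gives $v^\epsilon>0$ with $\mathsf Bv^\epsilon+\epsilon\mathbf 1=\lambda_\epsilon v^\epsilon$, and $\lambda_\epsilon\ge\Lambda$ by (11). Letting $\epsilon\to0$ along a subsequence and rescaling, we obtain

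$$
v\ge0,\qquad\max_jv_j=1,\qquad\mathsf Bv\ge\Lambda v.
$$

Put $V=V_v$, so that $0\le V\le Q$. For every propagator $\Phi$ and state $\sigma$,

$$
{\rm Tr}(V\Phi\Pi\sigma)\ge\sum_{j\ge1}\pi_j(\sigma)(\mathsf Bv)_j\ge\Lambda\,{\rm Tr}(V\sigma). \tag{13}
$$

**Step 3: one round trip of an arbitrary law.** Apply Proposition 9 with this $v$ and $\varepsilon=\theta\delta/2$, which determines $L$. Fix an admissible law and $\rho_0=I/n$. Put $s_0=0$ and $s_{k+1}=r(s_k)-L$, so that $s_{k+1}\ge s_k+L$. We consider only finite $s_k$.

Let $b_k\le b_k'$ be the times assigned by Proposition 9 to the input on the window $[s_k,s_k+L]$. The input before $r(s_k)=s_{k+1}+L$ is $\mathcal F_{s_k}$-measurable. Therefore $b_k,b_k',b_{k+1},b_{k+1}'$ are all $\mathcal F_{s_k}$-measurable, and $b_k$ is a stopping time with $s_k\le b_k\le b_k'\le s_{k+1}$. Define

$$
\sigma_k=\Phi_{b_k',b_k}\rho_{b_k},\qquad M_k={\rm Tr}(V\sigma_k),\qquad G_k=M_k\mathbf 1_{\{M_k\ge\theta\}}.
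$$

By (5), Proposition 9(a) and (13),

$$
E[M_{k+1}\mid\mathcal F_{b_k}]={\rm Tr}(V\Phi_{b_{k+1}',b_k'}\sigma_k)\ge\Lambda M_k-\varepsilon. \tag{14}
$$

Given $\mathcal F_{s_{k+1}}$, the input on the next window is deterministic. Proposition 9(b) thus gives $E[M_{k+1}-G_{k+1}\mid\mathcal F_{s_{k+1}}]\le\varepsilon$. On $\{M_k\ge\theta\}$ it follows that

$$
E[G_{k+1}\mid\mathcal F_{b_k}]\ge\Lambda M_k-2\varepsilon\ge(\Lambda-\delta)G_k.
$$

The outer inequality also holds on $\{M_k<\theta\}$, where $G_k=0$.

The input on the first window is deterministic and propagators fix $I/n$. So $EM_0={\rm Tr}(V)/n\ge1/n$ and $EG_0\ge1/n-\varepsilon\ge1/(2n)$. Hence

$$
EG_k\ge(\Lambda-\delta)^k/(2n).
$$

**Step 4: the lower bound.** For $t<L$ the input is deterministic, and $E[1-F_t]=1-1/n$. For $t\ge L$, let $k$ be the largest index with $s_k+L\le t$. Then $k\le K_{-L}(t)$ and $b_k'\le t<r(s_k)$. As in (14),

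$$
E[1-F_t\mid\mathcal F_{b_k}]\ge{\rm Tr}(V\Phi_{t,b_k'}\sigma_k)\ge\max(\Lambda M_k-\varepsilon,0)\ge(\Lambda-\delta)G_k.
$$

Taking expectations completes the proof. ∎

### 4.3 Constant and growing delays

**Corollary 10.** *Assume (B).*

*(a) For constant delays,*

$$
\lim_{\tau\to\infty}\tau\liminf_{t\to\infty}\frac{-\log e(t)}{t}=\lim_{\tau\to\infty}\tau\limsup_{t\to\infty}\frac{-\log e(t)}{t}=\log\frac1\Lambda.
$$

*(b) Suppose that $\inf\tau>0$, that $\tau(t)\to\infty$, and that $a(t')-a(t)\ge c_0(t'-t)$ for some $c_0>0$ and all $t'\ge t$. Then*

$$
\lim_{t\to\infty}\frac{\log e(t)}{K_0(t)}=\log\Lambda.
$$

*Proof.* Part (a) follows from (12), since $K_{\pm L}(t)=\lfloor t/(\tau\pm L)\rfloor$ and $\delta$ is arbitrary. For (b), fix $\delta$, take $L$ from Theorem 7, and choose $t_0$ with $\tau\ge2L$ on $[t_0,\infty)$. Let $e^*$ be the benchmark for the shifted delay $\tau(t_0+\cdot)$.

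**Step 1: restarting at $t_0$.** Using $u=0$ until $t_0$ and then the pulsed law gives the upper bound in (12), with the iteration (2) started at $t_0$.

For the lower bound, fix any law and let

$$
dY_t=\big(-i(\bar H+u_tH_2)-\tfrac\Gamma2A^2\big)Y_t\,dt+\omega AY_t\,dy_t,\qquad Y_0=I.
$$

By Itô's formula, $Y_t^{-1}\tilde\rho_t(Y_t^{-1})^\dagger$ has derivative $(1-\eta)\Gamma\, Y_t^{-1}A\tilde\rho_tA(Y_t^{-1})^\dagger\ge0$. Hence $\tilde\rho_{t_0}\ge\|Y_{t_0}^{-1}\|^{-2}I/n$.

The inverse $Y^{-1}$ solves a linear equation with bounded coefficients, so $E_0\|Y_{t_0}^{-1}\|^2\le C_2$ uniformly over laws. Given the record up to $t_0$, the rest of the law is admissible for the shifted delay. Positivity and linearity of (3), together with Jensen's inequality, give $e(t)\ge e^*(t-t_0)/C_2$. So the lower bound in (12) also holds with the iteration started at $t_0$, up to a constant factor.

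**Step 2: comparing the counts.** The function $r$ is Lipschitz with constant $1/c_0$, and $r(s)-s\to\infty$. Fix $j\ge2$. The result of $j$ steps of $s\mapsto r(s)\pm L$ differs from $r^j(s)$ by a bounded amount. For large $s$, it therefore lies between $r^{j-1}(s)$ and $r^{j+1}(s)$.

By monotonicity, this comparison can be iterated, and changing the starting point of an $r$-orbit changes its count by a bounded amount. So the ratio of either count from Step 1 to $K_0(t)$ has all its limit points in $[j/(j+1),\,j/(j-1)]$. Let $j\to\infty$ and then $\delta\to0$. ∎

For instance, let $0<\beta<1$ and assume (B). The delay $\tau(t)=(1+t)^\beta$ gives

$$
\log e(t)\sim\frac{t^{1-\beta}}{1-\beta}\log\Lambda.
$$

The delay $\tau(t)=1+\beta t$ gives $e(t)=t^{-\nu+o(1)}$, with $\nu=\log\Lambda/\log(1-\beta)$. In both cases the sample paths under the law of Section 3 still converge exponentially.

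## 5 Examples

Write $\psi_\pm=(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$ and take $\psi_d=\psi_+$. In both examples $H_2=\sigma_z^{(1)}$ commutes with $A$. By the Jacobi identity, (B1) then needs to be checked only at $u=0$.

### 5.1 A two-qubit example

The system studied in [6] has $H_0=A=\sigma_z\otimes\sigma_z$ and $H_1=I\otimes\sigma_x-\sigma_x\otimes I$. With $\chi_\pm=(|01\rangle\pm|10\rangle)/\sqrt2$, we have $H_1=2(\psi_-\chi_-^\dagger+\chi_-\psi_-^\dagger)$. Take

$$
P_1=\psi_-\psi_-^\dagger+\chi_-\chi_-^\dagger,\qquad P_2=\chi_+\chi_+^\dagger.
$$

A Hermitian $X$ commuting with $A$ preserves both parity subspaces. The equation $[A,[\bar H,X]]=0$ then makes $\psi_-$ and $\chi_-$ eigenvectors of $X$ with a common eigenvalue, which gives (B1). Condition (B2) holds because $H_2$ exchanges $\psi_+$ with $\psi_-$ and $\chi_+$ with $\chi_-$. Finally, $A_1=0$ and $A_2=-1$, so (B3) holds. Theorem 7 and Corollary 10 therefore apply for every $\Gamma>0$ and $\eta\in(0,1]$.

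### 5.2 An $N$-qubit example

Let $N\ge2$ and $A=\sum_ic_i\sigma_z^{(i)}$ with $\sum_ic_i=0$. Suppose that the eigenvalue $0$ is double and all other eigenvalues are simple. One such choice is $c_i=2^{i-1}$ for $i<N$ and $c_N=1-2^{N-1}$.

A basis of $\psi_+^\perp$ consists of $\psi_-$ and the computational basis vectors other than $|0\cdots0\rangle$ and $|1\cdots1\rangle$. Join two of these vectors when $\bar H$ has a nonzero matrix element between them. Suppose that $\psi_+$ is an eigenvector of $\bar H$ and that this graph is connected.

Then (B) holds with $m=1$ and $P_1=Q$. Indeed, a Hermitian $X$ commuting with $A$ has each of these computational basis vectors as an eigenvector. The equation $[A,[\bar H,X]]=0$ makes $\psi_-$ an eigenvector too, and forces equal eigenvalues along each edge. So $X$ is scalar on $\psi_+^\perp$, which is (B1). Condition (B2) follows from $H_2\psi_+=\psi_-$, and (B3) is vacuous.

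Since $\Phi Q=I-\Phi\rho_d$, formula (11) becomes

$$
\Lambda=1-\frac{1-f}{2^N-1},\qquad f=\inf_\Phi{\rm Tr}(\rho_d\,\Phi\rho_d).
$$

Lemma 1(b) gives $0\le f\le2^{-N}$, and therefore

$$
\frac1{2^N}\le\log\frac1\Lambda\le\frac1{2^N-2}.
$$

Thus, for fixed $N$ and $\tau\to\infty$, the optimal mean rate is about $1/(2^N\tau)$, whatever the control bound, measurement strength and efficiency. In this limit, the two-valued law of Section 3 with $q=e^{-1/n}$ attains at least the fraction $1-2^{1-N}$ of the optimal rate.

## 6 Conclusions

Under the Hamiltonian conditions of [6], a pulsed bang-bang-like law prepares the target whenever $t-\tau(t)$ increases to infinity. Its sample exponent and expected number of pulses have delay-independent bounds. For delays bounded away from zero, the optimal mean infidelity is exponential in the number of round trips. Under condition (B), the exact factor for long delays is $\Lambda$, and neither prediction nor overlapping commands can improve it. The exact rate at a fixed finite delay, and the long-delay constant when (B) fails, are not determined here.

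## Appendix

### A.1 Proof of Lemma 1

(a) Since $\rho_d$ commutes with $A$ and $\bar H$, the process $F_t$ has no drift. It is a bounded martingale, and its concave function $z(\rho_t)$ is a supermartingale. If $F_0\in\{0,1\}$, then $z(\rho_t)\equiv0$. Otherwise put $\sigma=Q\rho_0Q/(1-F_0)$.

The blocks $\rho_d\tilde\rho_t\rho_d$ and $Q\tilde\rho_tQ$ solve (3) separately. Let $Z_t^d$ and $Z_t^\sigma$ be the traces of the solutions of (3) started at $\rho_d$ and $\sigma$. Both are positive $P_0$-martingales with mean one, and

$$
Ez(\rho_1)=z(\rho_0)\,E_0\sqrt{Z_1^dZ_1^\sigma}.
$$

The last factor is continuous in $\sigma$, and it is at most one by the Cauchy–Schwarz inequality.

Suppose that it equals one. Then $Z_t^d=Z_t^\sigma$ on $[0,1]$. If $\sigma_t$ denotes the normalised solution started at $\sigma$, then $dZ_t^\sigma=2\omega{\rm Tr}(A\sigma_t)Z_t^\sigma dy_t$. Hence ${\rm Tr}(A\sigma_t)=\lambda_d$ on $[0,1]$. The diffusion coefficient $2\omega[{\rm Tr}(A^2\sigma_t)-{\rm Tr}^2(A\sigma_t)]$ of this constant process must vanish. So $\sigma_t$ is supported in $\ker(A-\lambda_dI)\cap\psi_d^\perp$.

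On that subspace the measurement terms vanish, and $\sigma_t=e^{-i\bar Ht}\sigma e^{i\bar Ht}$. The supports of these states span a nonzero $\bar H$-invariant subspace of $\ker(A-\lambda_dI)\cap\psi_d^\perp$. This subspace contains an eigenvector of $\bar H$, contrary to (A1). Compactness of the set of states supported in $\psi_d^\perp$ now gives $\kappa<1$.

(b) This is standard, and we include a short proof. By (4), $\mathcal L_1$ has no eigenvalue with positive real part. Suppose $\mathcal L_1X=i\nu X$ with $\nu$ real and $X\ne0$, and write $H=\bar H+H_2$. Then (4) gives $[A,X]=0$, and so $[H,X]=-\nu X$.

It follows that $X^\dagger X$ commutes with $A$ and $H$, so $X$ is invertible by (A2). Taking traces in $X^{-1}HX=H-\nu I$ gives $\nu=0$, and then $X$ is scalar by (A2). Thus $\mathcal L_1$ is Hurwitz on the traceless matrices. ∎

### A.2 Proof of Proposition 4

The function $\mu$ is an infimum of functions that are 1-Lipschitz in trace norm, so it is continuous. Suppose that

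$$
\mathcal Z=\{\sigma:\ \mu(\sigma)=0,\ {\rm Tr}(R\sigma)>0\}
$$

is nonempty. Take $\sigma\in\mathcal Z$ of maximal rank $\nu$, with support projection $P_\sigma$. The state $\sigma_0=P_\sigma/\nu$ has the same support as $\sigma$ and is bounded by a multiple of $\sigma$, so it also lies in $\mathcal Z$.

Choose open-loop average trajectories $\sigma^i_t$, $0\le t\le T_i$, starting at $\sigma_0$, with ${\rm Tr}(R\sigma^i_{T_i})\to0$. Propagators are positive and fix $I$, so $\sigma^i_t\le I/\nu$.

*Claim.* Let $\sigma'$ be a limit point of a sequence $\sigma^i_{t_i}$ with $t_i\le T_i$. If ${\rm Tr}(R\sigma')>0$, then $\nu\sigma'$ is a projection of rank $\nu$.

Indeed, $\mu(\sigma^i_{t_i})\le{\rm Tr}(R\sigma^i_{T_i})\to0$, so $\sigma'\in\mathcal Z$ and its rank is at most $\nu$. Together with $\sigma'\le I/\nu$ and ${\rm Tr}\,\sigma'=1$, this proves the claim.

Fix $\beta$ with $0<\beta<\min(1/\nu,{\rm Tr}(R\sigma_0))$. For large $i$, choose $t_i$ with ${\rm Tr}(R\sigma^i_{t_i})=\beta$, and pass to a subsequence along which $\sigma^i_{t_i}\to\sigma'$. The product of the projections $R$ and $\nu\sigma'$ has trace $\nu\beta\in(0,1)$. This is not an integer, so they do not commute. Since $R$ is a polynomial in $A$, we get $[A,\sigma']\ne0$.

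The trajectories are uniformly Lipschitz in time. Hence there are $d,c>0$ such that, for large $i$ and $t\in[t_i,t_i+d]\cap[0,T_i]$,

$$
{\rm Tr}(R\sigma^i_t)\ge\beta/2,\qquad\|[A,\sigma^i_t]\|_2\ge c.
$$

The first inequality forces $t_i+d<T_i$ for large $i$. Let $\sigma''$ be a limit point of $\sigma^i_{t_i+d}$. By the claim, $\|\sigma''\|_2^2=\|\sigma'\|_2^2=1/\nu$. By (4), however, $\|\sigma''\|_2^2\le\|\sigma'\|_2^2-\Gamma c^2d$. This contradiction shows that $\mathcal Z$ is empty. ∎

### A.3 Proof of Lemma 8

Work in the real space of Hermitian matrices with the Frobenius inner product. The map $\Pi$ is the orthogonal projection onto $\mathcal N$. Both $\mathcal L_0$ and its adjoint $\mathcal L_0^*$ vanish on $\mathcal N$ and preserve $\mathcal N^\perp$.

Suppose $\|e^{\mathcal L_0}X\|_2=\|X\|_2$. By (4), $X_t=e^{t\mathcal L_0}X$ commutes with $A$ on $[0,1]$. So does its derivative, which equals $-i[\bar H,X_t]$. Thus $X\in\mathcal N$ by (B1). Consequently $e^{\mathcal L_0}$ is a strict contraction on $\mathcal N^\perp$, which proves the first assertion.

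It also follows that $\mathcal L_0^*G=A-\Pi A$ has a Hermitian solution $G$. If $\rho_0$ is supported in the range of $P_j$, $j\ge1$, then so is $\rho_t$. In that case ${\rm Tr}(G\rho_t)$ is bounded, has drift ${\rm Tr}(A\rho_t)-A_j$, and has a bounded diffusion coefficient. Hence

$$
E(y_t-2\omega A_jt)^2\le Ct\qquad(t\ge1).
$$

Let $\hat\jmath\in\{1,\dots,m\}$ minimise $|y_t-2\omega A_jt|$. By (B3) and Chebyshev's inequality, $P\{\hat\jmath\ne j\}\le C_1/t$ for all such $\rho_0$.

For a general $\rho_0$, the blocks $P_j\tilde\rho_tP_j$ solve (3) separately. Therefore

$$
E[\pi_j(\rho_t);\,\hat\jmath\ne j]=E_0[{\rm Tr}(P_j\tilde\rho_t);\,\hat\jmath\ne j]\le\pi_j(\rho_0)\,C_1/t.
$$

Since $h(\rho_t)\le\sum_{j\ge1,\,j\ne\hat\jmath}\pi_j(\rho_t)$, summing over $j\ge1$ proves the second assertion. ∎

### A.4 Proof of Proposition 9

Let $\rho^0$ denote the solution of (1) with $u=0$. By Lemmas 1(a) and 8, there is $\ell$ such that

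$$
\|e^{\ell\mathcal L_0}\sigma-\Pi\sigma\|_1\le\varepsilon/8,\qquad E[z(\rho^0_\ell)+h(\rho^0_\ell)]\le\varepsilon/8 \tag{15}
$$

for all states $\sigma$ and all initial states.

**Step 1: quiet inputs.** For an input on $[0,2\ell]$, put $\hat u(t)=\int_0^tu_s\,ds$. Conjugating the state by $e^{i\hat u(t)H_2}$ removes the control term from (1), and replaces $\bar H$ and $A$ by their conjugates. The new coefficients are Lipschitz in the state and in $\hat u(t)$. By Gronwall's inequality, the propagators are Lipschitz functions of $\hat u$ in the supremum norm. The same holds in mean square for solutions with the same initial state and the same $W$, uniformly in that initial state.

Hence there is $\zeta>0$ such that $\|\hat u\|_\infty<\zeta$ implies

$$
E\|\rho_\ell-\rho^0_\ell\|_1\le\varepsilon/8,\qquad\|\Phi_{2\ell,\ell}\sigma-e^{\ell\mathcal L_0}\sigma\|_1\le\varepsilon/8. \tag{16}
$$

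Call such inputs *quiet*.

**Step 2: all other inputs mix.** Suppose that $u$ is not quiet and that $\Phi_{2\ell,0}$ preserves the Frobenius norm of a traceless Hermitian $X$. By (4), $X_t=\Phi_{t,0}X$ commutes with $A$ for all $t$. So does $\dot X_t=-i[\bar H+u_tH_2,X_t]$ for almost every $t$. By (B1) and continuity, $X_t\in\mathcal N$ for all $t$.

Thus $\dot X_t=-iu_t[H_2,X_t]$ lies in $\mathcal N$. It is also orthogonal to $\mathcal N$, because ${\rm Tr}(P_j[H_2,X_t])={\rm Tr}(H_2[X_t,P_j])=0$. So $X_t$ is constant and $u_t[H_2,X]=0$ almost everywhere. Since $u$ is nonzero on a set of positive measure, (B2) gives $X=0$.

The primitives of the inputs that are not quiet form a compact subset of $C[0,2\ell]$, because $U$ is a compact interval. By the continuity in Step 1, there is $\gamma<1$ such that all their propagators $\Phi_{2\ell,0}$ have Frobenius operator norm at most $\gamma$ on the traceless Hermitian matrices.

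**Step 3: choice of the times.** Choose $k$ with $\sqrt n\,\gamma^k\le\varepsilon/2$. Put $L=2\ell k$ and divide $[0,L]$ into $k$ blocks of length $2\ell$. We use below that $\Pi$ is idempotent and contracts the trace norm.

If no block is quiet, take $b=0$ and $b'=L$. Then $\|\Phi_{b',b}\sigma-I/n\|_1\le\varepsilon/2$ for every state $\sigma$, which gives (a). Also $M\ge1/n-\varepsilon/2\ge\theta$, which gives (b).

Otherwise, let $b$ and $b'$ be the midpoint and the end of the first quiet block. By (15) and (16), $\|\Phi_{b',b}\sigma-\Pi\sigma\|_1\le\varepsilon/4$, which gives (a).

For (b), condition on the state at the start of this block, and start $\rho^0$ there. Put $J=0$ if $F(\rho^0_b)\ge1/2$. Otherwise let $J\ge1$ maximise $\pi_j(\rho_b^0)$ over $j\ge1$. With $v_0=0$,

$$
|{\rm Tr}(V_v\rho^0_b)-v_J|\le1-\pi_J(\rho_b^0)\le z(\rho^0_b)+h(\rho^0_b).
$$

Since ${\rm Tr}(V_v\Pi\sigma)={\rm Tr}(V_v\sigma)$, (15) and (16) give

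$$
E|M-v_J|\le\varepsilon/4+\varepsilon/8+\varepsilon/8.
$$

Finally, $v_J$ is either $0$ or at least $2\theta$, so $M\mathbf 1_{\{M<\theta\}}\le|M-v_J|$. This proves (b). ∎
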